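# A short proof of linear convergence for decreasing soft thresholding under a local contraction condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study iterated soft thresholding with decreasing thresholds for $\ell_1$-penalized functionals with a nonconvex fidelity term. Dahlke, Fornasier, Friedrich and Raasch proved that the iterates started at zero are uniformly sparse, decrease the functional, and converge linearly to a given stationary point. Their theorem assumes Lipschitz and weak $\ell_\tau$ conditions, a contraction property on sparse vectors near that point, and a suitable step size and thresholds. We give a short, self-contained proof of this theorem with the same constants. The proof is a single induction, in which one elementary inequality yields both the error bound and the descent. It uses the hypotheses only on a sublevel set, and the decay of the thresholds only on the support of the limit.

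**MSC 2020:** 65K10, 65J15, 47J06, 47J25.
**Key Words:** Iterative thresholding, sparse minimization, nonconvex optimization, nonlinear operator equations, linear convergence.

## 1 Introduction

Our purpose is to simplify the convergence theory of a thresholding scheme for the Tikhonov functional

$$\Gamma_{\boldsymbol\alpha}(\mathbf u):=\|K(\mathbf u)-y\|_Y^2+2\|\mathbf u\|_{1,\boldsymbol\alpha},\qquad \|\mathbf u\|_{1,\boldsymbol\alpha}:=\sum_{\mu\in\mathcal J}\alpha_\mu|u_\mu|. \tag{1}$$

Throughout, $\mathcal J$ is countable, $\ell_2=\ell_2(\mathcal J)$ and $Y$ are real Hilbert spaces, $y\in Y$, and $K:\ell_2\to Y$ is continuously Fréchet differentiable. The weights satisfy $\alpha_\mu\ge\alpha>0$. Norms and inner products without a subscript are those of $\ell_2$.

Fix $\lambda>0$. The gradient step and the soft thresholding operator with positive weights $\boldsymbol\beta$ are

$$T(\mathbf v):=\mathbf v+\frac1\lambda K'(\mathbf v)^*\big(y-K(\mathbf v)\big),\qquad \mathbb S_{\boldsymbol\beta}(\mathbf x)_\mu:=\operatorname{sign}(x_\mu)\max\{|x_\mu|-\beta_\mu,0\}. \tag{2}$$

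A vector $\mathbf u$ is a *stationary* (or *critical*) point of $\Gamma_{\boldsymbol\beta}$ if $\mathbf u=\mathbb S_{\boldsymbol\beta/\lambda}(T(\mathbf u))$. This is the fixed point form of $\mathbf 0\in\partial\Gamma_{\boldsymbol\beta}(\mathbf u)$. We consider the iteration

$$\mathbf u^{(0)}:=\mathbf 0,\qquad \mathbf u^{(n+1)}:=\mathbb S_{\boldsymbol\alpha^{(n)}/\lambda}\big(T(\mathbf u^{(n)})\big), \tag{3}$$

where $\boldsymbol\alpha^{(n)}\ge\boldsymbol\alpha^{(n+1)}\ge\boldsymbol\alpha$ entrywise for all $n\ge0$.

For constant thresholds, this iteration was analyzed in [6] for linear $K$ and in [2] for nonlinear $K$. For linear $K$ with a restricted isometry property, linear convergence with decreasing thresholds was proved in [5]. Related schemes in finite dimensions are treated in [11, 12] for linear measurements and in [7] for convex functionals. The extension of [5] to nonlinear $K$, under a local contraction condition on $T$, is the main result of Dahlke, Fornasier, Friedrich and Raasch [4, Theorem 2.4]. It is restated in full as Theorem 2.4 below.

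The proof in [4] is the only one we know of. Besides the nonexpansiveness of $\mathbb S_{\boldsymbol\beta}$, it uses three auxiliary results. Two of them, a perturbation bound for $\boldsymbol\beta\mapsto\mathbb S_{\boldsymbol\beta}$ and a support estimate, are quoted from [3, 5]. The third is a descent proposition with an induction of its own. It confines the next iterate to an enlarged ball, splits the functional, and estimates an integral remainder on that ball.

We keep only the support estimate, which follows from Chebyshev's inequality. The other ingredients are replaced by the variational inequality for one thresholding step. Tested with the stationary point, it gives the error bound directly, because off the support of that point a larger threshold contributes with a favorable sign. Tested with the current iterate, it shows that the segment to the next iterate cannot leave the initial sublevel set. This gives the descent without an enlarged ball or a remainder estimate.

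The individual devices have precedents. Bounding first the support and then the error is the plan of [4, 5]. The variational inequality is the usual characterization of a proximal map [9], and two instances of it with different penalty parameters are also combined in [7]. Splitting a difference of $\ell_1$-norms along a support is standard in the analysis of the Lasso, see, e.g., [1]. Continuity arguments on sublevel sets are classical for gradient methods [10], and it is known that only one-sided curvature restricts the step size [8, Section 4]. Our contribution is the short proof obtained by combining them.

Section 2.1 contains the induction, under four conditions which record what it uses. In Section 2.2 we check that the hypotheses of [4] imply these conditions.

## 2 Convergence analysis

In this section $\mathbf u^*$ is a fixed stationary point of $\Gamma_{\boldsymbol\alpha}$, and $S^*:=\operatorname{supp}\mathbf u^*$. For $L\ge0$ and $\theta>0$ we write

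$$\begin{aligned}
\mathcal B&:=\{\mathbf v\in\ell_2:\|\mathbf v-\mathbf u^*\|\le\|\mathbf u^*\|\},&\quad \mathcal B_L&:=\{\mathbf v\in\mathcal B:\#\operatorname{supp}\mathbf v\le L\},\\
\mathcal D&:=\{\mathbf v\in\mathcal B:\Gamma_{\boldsymbol\alpha}(\mathbf v)\le\Gamma_{\boldsymbol\alpha}(\mathbf 0)\},&\quad \Lambda_\theta(\mathbf x)&:=\{\mu\in\mathcal J:|x_\mu|>\theta\}.
\end{aligned}$$

Note that $\Gamma_{\boldsymbol\alpha}(\mathbf 0)$ does not depend on the weights. For $\mathbf x\in\ell_2$ and $\boldsymbol\beta\ge\boldsymbol\alpha$ we have

$$\operatorname{supp}\mathbb S_{\boldsymbol\beta/\lambda}(\mathbf x)\subset\Lambda_{\alpha/\lambda}(\mathbf x), \tag{4}$$

and the set on the right is finite. In particular, $\mathbf u^*$ and all iterates are finitely supported.

### 2.1 A convergence result on a sublevel set

We start with the variational inequality.

**Lemma 2.1.** *Let $\mathbf x\in\ell_2$, $\boldsymbol\beta\ge\boldsymbol\alpha$ and $\mathbf w=\mathbb S_{\boldsymbol\beta/\lambda}(\mathbf x)$. Then every finitely supported $\mathbf z$ satisfies*

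$$\lambda\langle\mathbf w-\mathbf x,\mathbf w-\mathbf z\rangle\le\|\mathbf z\|_{1,\boldsymbol\beta}-\|\mathbf w\|_{1,\boldsymbol\beta}. \tag{5}$$

*Proof.* By (2), the numbers $p_\mu:=\lambda(x_\mu-w_\mu)$ satisfy $|p_\mu|\le\beta_\mu$ and $p_\mu w_\mu=\beta_\mu|w_\mu|$. Hence $p_\mu(z_\mu-w_\mu)\le\beta_\mu(|z_\mu|-|w_\mu|)$. Sum over $\mu$. □

**Theorem 2.2.** *Let $L\ge0$, $0<\gamma_0<\gamma<1$ and $\epsilon^{(n)}:=\gamma^n\|\mathbf u^*\|$. Assume the following.*

**(A1)** *$\#\Lambda_{\alpha/\lambda}(T(\mathbf v))\le L$ for all $\mathbf v\in\mathcal D$.*

**(A2)** *For all $\mathbf v\in\mathcal B_L\cap\mathcal D$ and $\operatorname{supp}\mathbf v\subset\Lambda\subset\mathcal J$ with $\#\Lambda\le2L$,*

$$\big\|\big(T(\mathbf v)-T(\mathbf u^*)\big)_{|S^*\cup\Lambda}\big\|\le\gamma_0\|\mathbf v-\mathbf u^*\|. \tag{6}$$

**(A3)** *$\langle T(\mathbf v)-T(\mathbf w),\mathbf v-\mathbf w\rangle\ge0$ for all $\mathbf v,\mathbf w\in\mathcal D$.*

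**(A4)** *$\|(\boldsymbol\alpha^{(n)}-\boldsymbol\alpha)_{|S^*}\|\le\lambda(\gamma-\gamma_0)\epsilon^{(n)}$ for all $n\ge0$.*

*Then, for all $n\ge0$, the iterates (3) satisfy $\mathbf u^{(n)}\in\mathcal B_L\cap\mathcal D$ and $\|\mathbf u^{(n)}-\mathbf u^*\|\le\epsilon^{(n)}$. Unless $\mathbf u^{(n)}$ is a stationary point of $\Gamma_{\boldsymbol\alpha^{(n)}}$, they also satisfy*

$$\Gamma_{\boldsymbol\alpha^{(n+1)}}(\mathbf u^{(n+1)})<\Gamma_{\boldsymbol\alpha^{(n)}}(\mathbf u^{(n)}). \tag{7}$$

*Proof.* We show by induction that

$$\#\operatorname{supp}\mathbf u^{(n)}\le L,\qquad\|\mathbf u^{(n)}-\mathbf u^*\|\le\epsilon^{(n)},\qquad\Gamma_{\boldsymbol\alpha^{(n)}}(\mathbf u^{(n)})\le\Gamma_{\boldsymbol\alpha}(\mathbf 0), \tag{8}$$

and obtain (7) along the way. The bounds (8) are clear for $n=0$. They imply $\mathbf u^{(n)}\in\mathcal B_L\cap\mathcal D$, because $\Gamma_{\boldsymbol\alpha}\le\Gamma_{\boldsymbol\alpha^{(n)}}$. Assume them for some $n$, and put $\mathbf v:=\mathbf u^{(n)}$, $\mathbf w:=\mathbf u^{(n+1)}$ and $\boldsymbol\beta:=\boldsymbol\alpha^{(n)}$. By (4) and (A1), $\#\operatorname{supp}\mathbf w\le L$.

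*The error.* Let $\mathbf e:=\mathbf w-\mathbf u^*$. Apply (5) to $\mathbf w=\mathbb S_{\boldsymbol\beta/\lambda}(T(\mathbf v))$ with $\mathbf z=\mathbf u^*$, and to $\mathbf u^*=\mathbb S_{\boldsymbol\alpha/\lambda}(T(\mathbf u^*))$ with $\mathbf z=\mathbf w$. Adding the two inequalities gives

$$\|\mathbf e\|^2\le\langle T(\mathbf v)-T(\mathbf u^*),\mathbf e\rangle+\frac1\lambda\sum_{\mu\in\mathcal J}(\beta_\mu-\alpha_\mu)\big(|u^*_\mu|-|w_\mu|\big).$$

The set $\Lambda:=\operatorname{supp}\mathbf v\cup\operatorname{supp}\mathbf w$ has at most $2L$ elements, and $\mathbf e$ vanishes outside $S^*\cup\Lambda$. The terms of the sum are nonpositive for $\mu\notin S^*$, and at most $(\beta_\mu-\alpha_\mu)|e_\mu|$ for $\mu\in S^*$. The Cauchy–Schwarz inequality, (A2) and (A4) therefore yield

$$\|\mathbf e\|^2\le\gamma_0\epsilon^{(n)}\|\mathbf e\|+(\gamma-\gamma_0)\epsilon^{(n)}\|\mathbf e\|.$$

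Thus $\|\mathbf e\|\le\epsilon^{(n+1)}$, and in particular $\mathbf w\in\mathcal B$.

*The descent.* We have $\Gamma_{\boldsymbol\alpha^{(n+1)}}\le\Gamma_{\boldsymbol\beta}$, and $\mathbf w=\mathbf v$ exactly when $\mathbf v$ is stationary for $\Gamma_{\boldsymbol\beta}$. To obtain (7) and the last bound in (8) for $n+1$, it thus suffices to show $\Gamma_{\boldsymbol\beta}(\mathbf w)<\Gamma_{\boldsymbol\beta}(\mathbf v)$ when $\mathbf d:=\mathbf w-\mathbf v\ne\mathbf 0$. For $t\in[0,1]$ the point $\mathbf v_t:=\mathbf v+t\mathbf d$ lies in the ball $\mathcal B$. Set

$$\varphi(t):=\|K(\mathbf v_t)-y\|_Y^2+2(1-t)\|\mathbf v\|_{1,\boldsymbol\beta}+2t\|\mathbf w\|_{1,\boldsymbol\beta}.$$

This function is continuously differentiable, and $\varphi(t)\ge\Gamma_{\boldsymbol\alpha}(\mathbf v_t)$ by the triangle inequality. From (2), and from (5) with $\mathbf z=\mathbf v$, we get

$$\begin{aligned}
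\frac{\varphi'(t)}{2\lambda}&=\langle\mathbf v_t-T(\mathbf v_t),\mathbf d\rangle+\frac{\|\mathbf w\|_{1,\boldsymbol\beta}-\|\mathbf v\|_{1,\boldsymbol\beta}}\lambda\\
&\le\langle\mathbf v_t-T(\mathbf v_t)+T(\mathbf v)-\mathbf w,\mathbf d\rangle=-(1-t)\|\mathbf d\|^2-\langle T(\mathbf v_t)-T(\mathbf v),\mathbf d\rangle.
\end{aligned}$$

Since $\mathbf v\in\mathcal D$ and $\mathbf v_t-\mathbf v=t\mathbf d$, condition (A3) shows that

$$\varphi'(t)<0\quad\text{whenever }0\le t<1\text{ and }\mathbf v_t\in\mathcal D. \tag{9}$$

Suppose that $\varphi'(t)\ge0$ for some $t\in[0,1)$, and take the smallest such $t$. Then $\Gamma_{\boldsymbol\alpha}(\mathbf v_t)\le\varphi(t)\le\varphi(0)=\Gamma_{\boldsymbol\beta}(\mathbf v)\le\Gamma_{\boldsymbol\alpha}(\mathbf 0)$. So $\mathbf v_t\in\mathcal D$, contradicting (9). Hence $\varphi'<0$ on $[0,1)$, and $\Gamma_{\boldsymbol\beta}(\mathbf w)=\varphi(1)<\varphi(0)=\Gamma_{\boldsymbol\beta}(\mathbf v)$. □

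### 2.2 Operators with Lipschitz continuous derivatives

We now pass to the setting of [4], beginning with its notation. Let $0<\tau<2$ and $s:=1/\tau-1/2$. For $\mathbf z\in\ell_2$, let $\mathbf z_N$ be obtained by keeping $N$ entries of largest modulus and setting the others to zero. The space $\ell_\tau^w$ consists of all $\mathbf z\in\ell_2$ with

$$|\mathbf z|_{\ell^w_\tau}:=\sup_{N\ge0}(N+1)^s\|\mathbf z-\mathbf z_N\|<\infty.$$

We call $C=C(\tau)>0$ *admissible* if

$$\#\Lambda_\theta(\mathbf x)\le\frac{4\|\mathbf x-\mathbf z\|^2}{\theta^2}+4C|\mathbf z|_{\ell_\tau^w}^\tau\theta^{-\tau}\qquad\text{for all }\mathbf x\in\ell_2,\ \mathbf z\in\ell^w_\tau,\ \theta>0. \tag{10}$$

Estimates of this type go back to [3, Lemma 5.1]. The theorem in [4] is stated with an unspecified admissible constant. We therefore allow any such constant, and prove directly that one exists.

**Lemma 2.3.** *Every $C\ge3/4$ is admissible.*

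*Proof.* Put $m:=|\mathbf z|^\tau_{\ell_\tau^w}\theta^{-\tau}$ and $N:=\lfloor m\rfloor$. Then $\|\mathbf z-\mathbf z_N\|\le(N+1)^{-s}\theta m^{s+1/2}\le\theta\sqrt m$. Each index in $\Lambda_\theta(\mathbf x)\setminus\operatorname{supp}\mathbf z_N$ contributes at least $\theta^2$ to $\|\mathbf x-\mathbf z_N\|^2$. Hence

$$\#\Lambda_\theta(\mathbf x)\le N+\theta^{-2}\|\mathbf x-\mathbf z_N\|^2\le2\theta^{-2}\|\mathbf x-\mathbf z\|^2+3m.\qquad\square$$

Let $\|y\|_Y\le C_Y$, and suppose that $K$ and $K'$ are Lipschitz continuous on closed bounded sets. For such a set $\mathcal O$, write $C_K^{Lip}(\mathcal O)$ and $C_{K'}^{Lip}(\mathcal O)$ for their Lipschitz constants, and $C_K^{bnd}(\mathcal O)$ and $C_{K'}^{bnd}(\mathcal O)$ for the suprema of their norms. Let $B(r)$ be the closed ball of radius $r$ about $\mathbf 0$. For a fixed $\lambda_0>0$ define

$$\begin{aligned}
R&:=\sup\{\|\mathbf v\|:\Gamma_{\boldsymbol\alpha}(\mathbf v)\le\Gamma_{\boldsymbol\alpha^{(0)}}(\mathbf 0)\},\\
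R''&:=R+\lambda_0^{-1}C_{K'}^{bnd}(\mathcal B\cap B(R))\big(C_K^{bnd}(\mathcal B\cap B(R))+C_Y\big).
\end{aligned}$$

These radii are finite because $2\alpha\|\mathbf v\|\le\Gamma_{\boldsymbol\alpha}(\mathbf v)$. We need them only to state the theorem in its original form.

**Theorem 2.4** ([4, Theorem 2.4]). *Let $\|y\|_Y\le C_Y$, and let $K$ and $K'$ be Lipschitz continuous on closed bounded sets. Let $\mathbf u^*$ be a stationary point of (1) such that $T(\mathbf u^*)\in\ell_\tau^w$ for some $0<\tau<2$, and*

$$\|T(\mathbf v)-T(\mathbf u^*)\|\le C_T^{Lip}\|\mathbf v-\mathbf u^*\|\qquad\text{for all }\mathbf v\in\mathcal B\cap B(R). \tag{11}$$

*With $\mathcal O:=\mathcal B\cap B(R'')$, suppose that*

$$\lambda>\max\Big\{\lambda_0,\ C_{K'}^{Lip}(\mathcal O)\big(C_K^{bnd}(\mathcal O)+C_Y\big)+C_{K'}^{bnd}(\mathcal O)\,C_K^{Lip}(\mathcal O)\Big\}. \tag{12}$$

*For an admissible $C$ put*

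$$L:=\frac{4(C_T^{Lip})^2\|\mathbf u^*\|^2\lambda^2}{\alpha^2}+4C|T(\mathbf u^*)|^\tau_{\ell_\tau^w}\Big(\frac\alpha\lambda\Big)^{-\tau}. \tag{13}$$

*Suppose that, for some $0<\gamma_0<1$, inequality (6) holds for all $\mathbf v\in\mathcal B_L$ and $\operatorname{supp}\mathbf v\subset\Lambda\subset\mathcal J$ with $\#\Lambda\le2L$. Let $\gamma_0<\gamma<1$ and $\epsilon^{(n)}:=\gamma^n\|\mathbf u^*\|$, and let the decreasing thresholds obey*

$$\sqrt L\,\big(\alpha_\mu^{(n)}-\alpha_\mu\big)\le\lambda(\gamma-\gamma_0)\epsilon^{(n)}\qquad\text{for all }\mu\in\mathcal J,\ n\ge0. \tag{14}$$

*Then the iterates (3) satisfy*

$$\mathbf u^{(n)}\in\mathcal B_L\cap B(R),\qquad\|\mathbf u^{(n)}-\mathbf u^*\|\le\gamma^n\|\mathbf u^*\|\qquad\text{for all }n\ge0,$$

*and the strict descent (7) holds unless $\mathbf u^{(n)}$ is a stationary point of $\Gamma_{\boldsymbol\alpha^{(n)}}$.*

**Remark 2.5.** The link with global minimization is the one observed in [4, Remark 2.5]. For given $\lambda$ and thresholds, the sequence (3) does not depend on $\mathbf u^*$. Hence at most one stationary point satisfies the hypotheses. If they hold at a global minimizer of (1), the iterates converge linearly to that minimizer.

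*Proof of Theorem 2.4.* By definition, $\mathcal D\subset\mathcal B\cap B(R)\subset\mathcal O$. It therefore suffices to verify the conditions of Theorem 2.2, of which (A2) is assumed.

Use (10) with $\theta=\alpha/\lambda$ and $\mathbf z=T(\mathbf u^*)$. For $\mathbf x=T(\mathbf v)$ with $\mathbf v\in\mathcal D$, we have $\|\mathbf x-\mathbf z\|\le C_T^{Lip}\|\mathbf u^*\|$ by (11), so (13) gives (A1). The choice $\mathbf x=\mathbf z$ together with (4) gives $\#S^*\le L$, so (14) implies (A4).

Finally, for $\mathbf v,\mathbf w\in\mathcal D$,

$$\lambda\big(\mathbf v-\mathbf w-T(\mathbf v)+T(\mathbf w)\big)=\big(K'(\mathbf v)-K'(\mathbf w)\big)^*\big(K(\mathbf v)-y\big)+K'(\mathbf w)^*\big(K(\mathbf v)-K(\mathbf w)\big).$$

By (12), the right-hand side has norm at most $\lambda\|\mathbf v-\mathbf w\|$. Taking the inner product with $\mathbf v-\mathbf w$ gives (A3). □

## References

[1] P.J. Bickel, Y. Ritov, and A.B. Tsybakov, *Simultaneous analysis of Lasso and Dantzig selector*, Ann. Stat. **37** (2009), 1705–1732.

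[2] T. Bonesky, K. Bredies, D.A. Lorenz, and P. Maass, *A generalized conditional gradient method for nonlinear operator equations with sparsity constraints*, Inverse Probl. **23** (2007), 2041–2058.

[3] A. Cohen, W. Dahmen, and R.A. DeVore, *Adaptive wavelet methods for elliptic operator equations: Convergence rates*, Math. Comput. **70** (2001), 27–75.

[4] S. Dahlke, M. Fornasier, U. Friedrich, and T. Raasch, *Multilevel preconditioning for sparse optimization of functionals with nonconvex fidelity terms*, Preprint 155, DFG-SPP 1324, December 2013. Journal version: J. Inverse Ill-Posed Probl., doi:10.1515/jiip-2014-0031. Our numbering and comparisons refer to the preprint.

[5] S. Dahlke, M. Fornasier, and T. Raasch, *Multilevel preconditioning and adaptive sparse solution of inverse problems*, Math. Comput. **81** (2012), 419–446.

[6] I. Daubechies, M. Defrise, and C. De Mol, *An iterative thresholding algorithm for linear inverse problems with a sparsity constraint*, Commun. Pure Appl. Math. **57** (2004), 1413–1457.

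[7] J.-B. Fest, T. Heikkilä, I. Loris, S. Martin, L. Ratti, S. Rebegoldi, and G. Sarnighausen, *On a fixed-point continuation method for a convex optimization problem*, arXiv:2212.12256.

[8] G. Li and T.K. Pong, *Global convergence of splitting methods for nonconvex composite optimization*, arXiv:1407.0753.

[9] J.J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France **93** (1965), 273–299.

[10] J.M. Ortega and W.C. Rheinboldt, *Iterative solution of nonlinear equations in several variables*, Academic Press, New York, 1970.

[11] L. Xiao and T. Zhang, *A proximal-gradient homotopy method for the sparse least-squares problem*, arXiv:1203.3002.

[12] T. Yang, L. Zhang, R. Jin, S. Zhu, and Z.-H. Zhou, *A simple homotopy proximal mapping algorithm for compressive sensing*, arXiv:1412.1205.
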